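# Support Recovery in One-bit Compressed Sensing with Integer Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a discrete measurement matrix, the $k$-support norm estimator for one-bit compressed sensing (1-bit CS) has an irreducible $\ell_2$ error. We ask when it nevertheless finds the support of every sparse signal as fast as it does with a Gaussian matrix, namely from $O(\kappa_{\min}^{-2}\log p)$ measurements, where $\kappa_{\min}$ is the smallest nonzero magnitude in the signal. For i.i.d. centered entries taking finitely many integer values, we show that this happens if and only if their characteristic function is nonnegative. Otherwise a polynomial factor is lost, and every other decoder loses one too. For symmetric entries in $\{-1,0,1\}$ that vanish with probability $\alpha$, the worst-case sample complexity is $\Theta(\kappa_{\min}^{-2\gamma}\log p)$ with $\gamma=\max\{1,\log_2(1/\alpha)\}$. We also determine its dependence on the dynamic range up to logarithmic factors. The main tool is a reverse Littlewood–Offord inequality with optimal exponent, valid at all scales.

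## 1 Introduction

In 1-bit CS (Boufounos & Baraniuk, 2008), a sparse unit vector $\mathbf x^*\in\mathbb R^p$ is estimated from noisy signs $\mathbf y$ of linear measurements $\mathbf U\mathbf x^*$. Building on Plan & Vershynin (2013), Chen & Banerjee (2015) introduced the $k$-support norm estimator, which keeps the $k$ entries of $\mathbf U^T\mathbf y$ of largest magnitude. For Gaussian $\mathbf U$ they proved that it recovers the support from $O(\kappa_{\min}^{-2}\log p)$ measurements. For sub-Gaussian $\mathbf U$ their $\ell_2$ bound has an irreducible term, and the number of recovered entries enters as a hypothesis. This raises a question: *for which discrete matrices does the irreducible error spare the support?*

Earlier work can be grouped by the type of matrix. Support recovery with Gaussian matrices is studied by Gupta et al. (2010), Scarlett & Cevher (2017) and Shen (2020). For sub-Gaussian matrices, Ai et al. (2014) bound the $\ell_2$ error in terms of $\|\mathbf x^*\|_\infty$, which says nothing about entries below the error floor. Dithering removes the floor by modifying the quantizer (Dirksen & Mendelson, 2021). Combinatorial designs recover the support from noiseless signs with no dependence on $\kappa_{\min}$, but they are built for a given sparsity (Acharya et al., 2017; Mazumdar & Pal, 2021; Li & Mazumdar, 2025). We consider an undithered quantizer and i.i.d. entries from one fixed law.

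We answer the question for all centered laws on finitely many integers. The Gaussian guarantee holds exactly when the characteristic function is nonnegative (Theorems 3 and 4). In that case it covers the standard noise models and misspecified $k$. For ternary entries with a fraction $\alpha<1/2$ of zeros, the estimator pays an extra factor $R^{2\gamma-2}$, up to powers of $\log(eR)$, where $R$ is the dynamic range and $\gamma=\log_2(1/\alpha)$ (Theorem 10).

The ternary result rests on the inequality
$$\mathbb P\{|\langle \mathbf a,\mathbf u\rangle|\le t\}\ \ge\ c_\alpha\,(t/\|\mathbf a\|_2)^{\log_2(1/\alpha)},\qquad 0<t\le\|\mathbf a\|_2, \tag{1}$$
and on a refinement involving $\|\mathbf a\|_\infty$. Existing reverse Littlewood–Offord results treat random signs, at radii comparable to the coefficients (Beck, 1983; He et al., 2024; Hollom et al., 2025). The case $\alpha=1/2$ of (1) follows from Fourier positivity, a standard device for lazy walks (Kahn et al., 1995). The case $\alpha=1/3$ can be deduced from the sumset inequality of Woodall (1977) and Hajela & Seymour (1985). For general $\alpha$, reverse hypercontractivity (Mossel et al., 2006) gives the exponent $(1-\alpha)/\alpha$. To our knowledge, the optimal exponent for general $\alpha$ and the refinement are new.

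Section 2 reduces support recovery to small ball probabilities. Sections 3 and 4 treat general integer laws and ternary laws. Section 5 gives examples, and Section 6 concludes.

## 2 1-bit CS with Integer Matrices

The entries of $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]^T\in\mathbb R^{n\times p}$ are i.i.d. with law $\mu$. Throughout, $\mu$ has mean zero, positive variance and finite support in $\mathbb Z$. Let $K$ be the largest magnitude in its support, and let $\varphi(\xi)=\mathbf E e^{2\pi i\xi u}$ for $u\sim\mu$. We call $\mu$ *positive definite* if $\varphi$ is real and nonnegative everywhere. The symbol $\mathbf u$ denotes a vector of i.i.d. entries with law $\mu$, of whatever length is needed. Constants $c,C>0$, and those implied by $\asymp$, depend only on $\mu$.

The measurements $y_i\in\{\pm1\}$ are generated independently with $\mathbf E[y_i\mid\mathbf u_i]=\theta(\langle\mathbf u_i,\mathbf x^*\rangle)$, where $\|\mathbf x^*\|_2=1$. The unknown link $\theta:\mathbb R\to[-1,1]$ is odd, nondecreasing, concave on $(0,\infty)$ and not identically zero. This includes $\theta=\operatorname{sign}$ (ties are broken by a fair coin), random bit flips, and logistic or Gaussian noise of any size. As usual, $\lambda=\mathbf E[\theta(g)g]$ for a standard Gaussian $g$.

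The estimator $\hat{\mathbf x}$ keeps the $k$ entries of $\hat{\mathbf z}=\mathbf U^T\mathbf y$ of largest magnitude and normalizes them. We write $\mathbf w=\mathbf E[\hat{\mathbf z}/n]$. The signal has $k_0$ nonzero entries, whose extreme magnitudes are $\kappa_{\min}$ and $\kappa_{\max}$. For $k<p$, define the gap
$$\Delta=|\mathbf x^*|^{\downarrow}_k-|\mathbf x^*|^{\downarrow}_{k+1},$$
where $|\mathbf x^*|^{\downarrow}$ lists the magnitudes in decreasing order.

We say that $\hat{\mathbf x}$ *succeeds* if it selects the $k$ largest entries of $|\mathbf x^*|$, with the correct signs. For $k=k_0$ this is exact support recovery, and $\Delta=\kappa_{\min}$. Success at $k_0$ also implies that any larger $k$ returns a superset of the support.

**Lemma 1** *Let $\mu$ be symmetric and $\Delta>0$. Suppose that every subvector $\mathbf a$ of $\mathbf x^*$ satisfies*
$$\mathbb P\{|\langle\mathbf a,\mathbf u\rangle|\le s\}\ge\eta s\qquad\text{for all } s\in[\Delta,1]. \tag{2}$$
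*Then $|w_i|-|w_j|\ge c\lambda\eta\Delta$ whenever $|x_i^*|-|x_j^*|\ge\Delta$. Moreover, $\hat{\mathbf x}$ succeeds with probability at least $1-\delta$ if $n\ge C\log(2p/\delta)/(\lambda\eta\Delta)^2$.*

*Proof:* By symmetry we may take $\mathbf x^*\ge0$. Then $\mathbf w\ge0$, since $\theta$ is nondecreasing. Let $S=\sum_{l\ne i,j}x_l^*u_l$. Exchanging $u_i$ and $u_j$ gives
$$w_i-w_j=\tfrac12\mathbf E\Big[(u_i-u_j)\big(\theta(S+x_i^*u_i+x_j^*u_j)-\theta(S+x_i^*u_j+x_j^*u_i)\big)\Big].$$
The integrand is nonnegative. Keeping only $(u_i,u_j)=\pm(K,-K)$, we get
$$w_i-w_j\ge c\,\mathbf E D(S),\qquad D(s)=\theta(s+\Delta)-\theta(s-\Delta).$$

The measure $d\theta$ is an atom at zero plus an even density that is nonincreasing in $|s|$. Hence $D$ is even and nonincreasing in $|s|$. Also $D(\Delta)=\theta(2\Delta)\ge D(0)/2$. Applying (2) to the level sets of $D$ yields
$$\mathbf E D(S)\ge\eta\int_0^1D(\max\{s,\Delta\})\,ds\ge\frac\eta2\int_0^1D(s)\,ds=\frac\eta2\int_{1-\Delta}^{1+\Delta}\theta(s)\,ds\ge\frac{\eta\Delta\theta(1)}2 .$$
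Concavity gives $\theta(s)\le\theta(1)\max\{1,s\}$ for $s>0$, so $\lambda\le2\theta(1)$. This proves the first claim.

By Hoeffding's inequality, $\|\hat{\mathbf z}/n-\mathbf w\|_\infty\le K\sqrt{2\log(2p/\delta)/n}$ with probability at least $1-\delta$. The second claim follows. ■

For lower bounds, we say that a decoder *needs* $N$ measurements on a family of signals if, for each $n<N$, it misidentifies the support of some member with probability at least $1/2$. All our lower bounds take $\theta=\operatorname{sign}$, $k=k_0$ and $p\ge\max\{C,k_0^2\}$.

**Lemma 2** *Let $\mathbf a$ consist of $m$ positive integers, and put $P_0=\mathbb P\{\langle\mathbf a,\mathbf u\rangle=0\}$. Consider the unit vectors proportional to $(\mathbf a,\mathbf 0)+\mathbf e_j/(2K)$ for $m<j\le p$. They have $k_0=m+1$ and $\kappa_{\min}\asymp1/\|\mathbf a\|_2$. On this family, every decoder needs $cP_0^{-1}\log p$ measurements, and $\hat{\mathbf x}$ needs $cP_0^{-2}\log p$.*

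*Proof:* Draw $j$ uniformly. A row determines its measurement, whatever $j$ is, unless its first $m$ entries are orthogonal to $\mathbf a$. So the mutual information between $j$ and $(\mathbf U,\mathbf y)$ is at most $nP_0\log2$. By Fano's inequality, every decoder errs with probability at least $1/2$ when $nP_0\le\frac12\log p$.

For the second claim, let $b=\lfloor c_1\log p\rfloor$ with a small constant $c_1\le1/2$. By the first part we may assume $n\ge b$. Since $|w_j|\le KP_0$, Chebyshev's inequality gives
$$|\hat z_j|\le nKP_0+2K\sqrt n$$
with probability at least $3/4$.

Given $\mathbf y$, the entries $\hat z_l$ outside the support are independent. Each is a sum of $n$ independent centered terms, which we split into $b$ blocks of length at least $n/(2b)$. A block sum $Y$ of length $r$ has $\mathbf EY^2\asymp r$ and $\mathbf EY^4\le Cr^2$. Thus $\mathbf EY_+=\frac12\mathbf E|Y|\ge c\sqrt r$, and the Paley–Zygmund inequality gives $\mathbb P\{Y\ge c\sqrt r\}\ge c_0$.

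Consequently $\hat z_l\ge c\sqrt{nb}$ with probability at least $c_0^b\ge p^{-1/4}$. With probability at least $3/4$, more than $\sqrt p\ge k_0$ of these entries are that large. If $nP_0^2\le c'\log p$ with $c'$ small, and $p$ is large, they all exceed the bound on $|\hat z_j|$. Then $j$ is missed. ■

## 3 Recovery Analysis: General Integer Measurements

We first show that positive definite laws match the Gaussian guarantee.

**Theorem 3** *If $\mu$ is positive definite, then for every signal with $\Delta>0$ and every link, $\hat{\mathbf x}$ succeeds with probability at least $1-\delta$ provided*
$$n\ge \frac{C\log(2p/\delta)}{\lambda^2\Delta^2}.$$

*Proof:* Such a law is symmetric. Let $S=\langle\mathbf a,\mathbf u\rangle$ with $\|\mathbf a\|_2\le1$, and let $0<s\le1$. Then
$$\mathbb P\{|S|\le s\}\ge\mathbf E(1-|S|/s)_+=s\int_{\mathbb R}\Big(\frac{\sin\pi s\xi}{\pi s\xi}\Big)^2\prod_l\varphi(a_l\xi)\,d\xi .$$
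The integrand is nonnegative. The product equals $\mathbf E\cos(2\pi\xi S)$, which is at least $1/2$ for $|\xi|\le1/(2\pi K)$. So (2) holds with $\eta=c$, and Lemma 1 applies. ■

**Remark** The order is optimal for $\hat{\mathbf x}$, by Lemma 2 with $\mathbf a=(1,\dots,1)$. The $\ell_2$ error remains irreducible. For example, with ternary entries and $\theta=\operatorname{sign}$, all signals proportional to $(1,s,0,\dots,0)$ with $0<s<1$ produce identically distributed data.

The converse shows that any failure of positivity, however small, can be amplified into a polynomial loss.

**Theorem 4** *If $\mu$ is not positive definite, there is $\epsilon>0$ with the following property. For arbitrarily small $\kappa_{\min}$, there is a family of signals with $k_0\le C\log(1/\kappa_{\min})$ on which $\hat{\mathbf x}$ needs $c\kappa_{\min}^{-2-2\epsilon}\log p$ measurements, and every decoder needs $c\kappa_{\min}^{-1-\epsilon}\log p$.*

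*Proof:* By Lemma 2, it suffices to find positive integer vectors $\mathbf a$ of arbitrarily large norm and length $O(\log\|\mathbf a\|_2)$, with $P_0\le C\|\mathbf a\|_2^{-1-\epsilon}$. If $\mu(0)=0$, any $\mathbf a$ of length one has $P_0=0$.

Suppose $\mu(0)>0$. Dividing the support by its greatest common divisor does not change $P_0$, so we may assume that it generates $\mathbb Z$. Then $|\varphi(\xi)|\le e^{-c\xi^2}$ for $|\xi|\le1/2$. We construct a sum that is divisible by $N$ with probability less than $1/N$, and use copies of it as digits in base $N$.

*One digit.* Choose $\xi_0\in(0,1)$ with $\varphi(\xi_0)\notin[0,\infty)$, and an integer $l\ge1$ with $\operatorname{Re}(\varphi(\xi_0)^l)<0$. Let $\nu$ be the variance of $\mu$. For a positive integer $A$, define the real, continuous, periodic function
$$F(s)=\sum_{j\in\mathbb Z}e^{-4\pi^2\nu Aj^2}\varphi(j\xi_0)^le^{2\pi ijs}.$$
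For large $A$, the terms $j=\pm1$ dominate $F(0)-1$, so $F(0)<1$. Fix such an $A$. There are $\epsilon_0\in(0,1/2)$ and $M\ge1$ such that
$$F(s)\le(1-2\epsilon_0)(1+Ms^2)\qquad\text{for all } s\in\mathbb R.$$

For a large integer $N$, let $Y=Y_1+Y_2+Y_3$ have independent summands. Each of $Y_1,Y_2$ is a sum of $AN^2$ independent draws from $\mu$, and $Y_3$ is $\lfloor\xi_0N\rfloor$ times a sum of $l$ such draws. By Fourier inversion and dominated convergence,
$$N\,\mathbb P\{N\text{ divides }Y+b\}=\sum_{-N/2<j\le N/2}\varphi\Big(\frac jN\Big)^{2AN^2}\varphi\Big(\frac{j\lfloor\xi_0N\rfloor}N\Big)^le^{2\pi ijb/N}=F(b/N)+o(1)$$
as $N\to\infty$, uniformly in $b\in\mathbb Z$.

Fourier inversion also shows that $Y_1$ and $Y_2$ each lie in any given residue class with probability at most $C/N$. Use $(Y+b)^2\le4(Y_1^2+Y_2^2+Y_3^2+b^2)$, and in each term average first over one of $Y_1,Y_2$ that is not being squared. This gives
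$$\mathbf E\big[(Y+b)^2\,;\ N\text{ divides }Y+b\big]\le C(N^2+b^2)/N .$$
Put $V(b)=1+Mb^2/N^2$, and fix $N$ large enough. Then for all $b\in\mathbb Z$,
$$\mathbf E\Big[V\Big(\frac{Y+b}N\Big);\ N\text{ divides }Y+b\Big]\le\frac{F(b/N)+o(1)+CMV(b)/N^2}N\le\frac{1-\epsilon_0}N\,V(b). \tag{3}$$

*Many digits.* Choose $\mathbf a$ so that $\langle\mathbf a,\mathbf u\rangle=\sum_{i=0}^{r-1}N^iY^{(i)}$, with independent copies $Y^{(i)}$ of $Y$. It has length $O(r)$ and norm $\asymp N^r$. If this sum vanishes, then all the carries $b_0=0$, $b_{i+1}=(Y^{(i)}+b_i)/N$ are integers. Iterating (3) and using $V\ge1=V(0)$ gives $P_0\le((1-\epsilon_0)/N)^r$. We take $\epsilon=-\log_N(1-\epsilon_0)$. ■

To interpret the lower bound for arbitrary decoders, we record what the best decoder achieves without noise.

**Proposition 5** *Under the assumptions of Lemma 1, let $\theta=\operatorname{sign}$ and $k=k_0$. Maximum likelihood over vectors with at most $k_0$ nonzero entries recovers the support with probability at least $1-\delta$ if*
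$$n\ge C\,\frac{k_0^2+k_0\log p+\log(1/\delta)}{\eta\,\kappa_{\min}}.$$

*Proof:* A candidate $\mathbf x$ with the wrong support has $x_i=0\ne x_i^*$ for some $i$, so $\mathbf E[u_i\operatorname{sign}\langle\mathbf u,\mathbf x\rangle]=0$. By Lemma 1,
$$\mathbb P\{\operatorname{sign}\langle\mathbf u,\mathbf x\rangle\ne\operatorname{sign}\langle\mathbf u,\mathbf x^*\rangle\}\ge|w_i|/(2K)\ge c\eta\kappa_{\min}.$$
On this event, the two conditional laws of $y$ have Hellinger affinity at most $1/\sqrt2$. Hence $\mathbf x$ has likelihood at least that of $\mathbf x^*$ with probability at most $e^{-cn\eta\kappa_{\min}}$.

An arrangement of $h$ hyperplanes in $\mathbb R^{k_0}$ has at most $(2h+1)^{k_0}$ faces. Taking $h=(2K+1)^{k_0}$, the candidates define at most $p^{k_0}e^{Ck_0^2}$ sign functions. A union bound completes the proof. ■

**Remark** When $k_0=O(\log(1/\kappa_{\min}))$, a positive definite law therefore permits recovery from $\kappa_{\min}^{-1}\log p$ noiseless measurements, up to logarithmic factors. By Theorem 4, no other law in our class does. The dichotomy is thus a property of the matrix.

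## 4 Recovery Analysis: Ternary Measurements

Let $\mu_\alpha$ give mass $\alpha$ to $0$ and mass $(1-\alpha)/2$ to each of $\pm1$. Its characteristic function is $\alpha+(1-\alpha)\cos2\pi\xi$, so it is positive definite exactly when $\alpha\ge1/2$. In this section $\mu=\mu_\alpha$ with $0<\alpha\le1/2$, and $\gamma=\log_2(1/\alpha)$.

Let $X,X'$ be independent and uniform on $\{\pm\frac12\}^m$, so that $X-X'$ has i.i.d. entries with law $\mu_{1/2}$. For $\mathbf v\in\{-1,0,1\}^m$, let $\mathbf A_{\mathbf v}$ denote the average over pairs $(X,X')$ with $X-X'=\mathbf v$.

Our starting point is a weighted reverse Young inequality. Unweighted inequalities of this type appear in Becker et al. (2024) and Beltran et al. (2025), and the reduction to one coordinate is standard.

**Lemma 6** *Let $1/4<\alpha\le1/2$ and $1/q=2-\gamma$. If $\mathbf v$ has i.i.d. entries with law $\mu_\alpha$, then for all $f,g\ge0$,*
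$$\mathbf E\Big[\big(\mathbf A_{\mathbf v}[f(X)^qg(X')^q]\big)^{1/q}\Big]\ge\mathbf Ef(X)\,\mathbf Eg(X).$$

*Proof:* First let $m=1$, and write $f_\pm,g_\pm$ for the values at $\pm\frac12$. Put $A=f_+g_+$, $B=f_-g_-$ and $F=f_+g_-+f_-g_+\ge2\sqrt{AB}$. Since $2^{1/q}=4\alpha$, the claim reads
$$(A^q+B^q)^{1/q}+(1-2\alpha)F\ge A+B.$$
It therefore suffices to show that
$$(A^q+B^q)^{1/q}+(2-2^{1/q})\sqrt{AB}\ge A+B .$$

This is clear if $AB=0$. Otherwise, by homogeneity and symmetry, take $A=e^s$ and $B=e^{-s}$ with $s\ge0$. We must show $\Phi(s)\ge\Phi(0)$, where $\Phi(s)=(2\cosh qs)^{1/q}-2\cosh s$. With $z=e^{-2s}$,
$$e^{-s}\Phi'(s)=(1+z^q)^{1/q-1}(1-z^q)-(1-z).$$
As $q\ge1$, convexity gives $z^{1-q}-1\ge(q-1)(1-z)$. Hence
$$1-z^q=(1-z)+z^q(z^{1-q}-1)\ge(1-z)\big(1+(q-1)z^q\big)\ge(1-z)(1+z^q)^{1-1/q},$$
and $\Phi'\ge0$.

For $m>1$, fix $v_1$. By Minkowski's inequality, moving the expectation over $v_2,\dots,v_m$ inside the $L^q$ norm over $(X_1,X_1')$ can only decrease the left side. By induction, the function inside that norm is then at least $\mathbf E[f(X)\mid X_1]\,\mathbf E[g(X')\mid X_1']$. The case $m=1$ finishes the proof. ■

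**Lemma 7** *Let $1/4<\alpha\le1/2$ and $\|\mathbf a\|_2\le\sigma$. If $H\subset[-2\sigma,2\sigma]$ is compact with Lebesgue measure $|H|>0$, then*
$$\mathbb P\{\langle\mathbf a,\mathbf u\rangle\in H-H\}\ge\tfrac12\big(|H|/(6\sigma)\big)^\gamma .$$

*Proof:* Let $f_s(X)=\mathbf 1_H(s-\langle\mathbf a,X\rangle)$ and $I=[-3\sigma,3\sigma]$. By Chebyshev's inequality, $|\langle\mathbf a,X\rangle|\le\sigma$ with probability at least $3/4$. So $\int_I\mathbf Ef_s\,ds\ge\frac34|H|$.

The integral $\int f_s(X)f_s(X')\,ds$ is at most $|H|$, and it vanishes unless $\langle\mathbf a,X-X'\rangle\in H-H$. By Cauchy–Schwarz, Lemma 6 and Hölder's inequality,
$$\frac{9|H|^2}{16|I|}\le\int_I(\mathbf Ef_s)^2ds\le\mathbf E\int_I\big(\mathbf A_{\mathbf u}[f_s(X)f_s(X')]\big)^{1/q}ds\le|I|^{1-1/q}|H|^{1/q}\,\mathbb P\{\langle\mathbf a,\mathbf u\rangle\in H-H\}.$$
Since $2-1/q=\gamma$, the lemma follows. ■

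To reach smaller $\alpha$, we generate the entries in rounds. If we draw from $\mu_{\alpha_1}$ and redraw from $\mu_{\alpha_2}$ whenever the result is zero, the outcome has law $\mu_{\alpha_1\alpha_2}$.

**Theorem 8** *For $0<\alpha\le1/2$, $\|\mathbf a\|_2\le\sigma$ and $0<t\le\sigma$,*
$$\mathbb P\{|\langle\mathbf a,\mathbf u\rangle|\le t\}\ge c\,(t/\sigma)^\gamma .$$

*Proof:* Write $\alpha=2^{-j}\alpha_0$ with $j\ge0$ and $\alpha_0\in(1/4,1/2]$. Use $j$ rounds of $\mu_{1/2}$ and one round of $\mu_{\alpha_0}$, each on the coordinates that are still zero. Conditionally on the earlier rounds, apply Lemma 7 to each round with $H=[0,t/(j+1)]$. The exponents add up to $j+\log_2(1/\alpha_0)=\gamma$. ■

**Remark** Let $g_1,\dots,g_m$ lie in a finite abelian group $G$. In the proof of Lemma 7, take $f_s$ to be the indicator of $\sum_i(X_i+\frac12)g_i=s$, and sum over $s\in G$. No constant is lost, so for every $0<\alpha\le1/2$,
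$$\mathbb P\Big\{\sum_iu_ig_i=0\Big\}\ge\alpha^{\log_2|G|}.$$
Equality holds for a basis of $\mathbb Z_2^m$.

When $\mathbf a$ is spread out, the exponent $\gamma$ is paid only at scales below $\|\mathbf a\|_\infty$.

**Theorem 9** *Let $0<\alpha\le1/2$, $\|\mathbf a\|_\infty\le1\le\sigma$, $\|\mathbf a\|_2\le\sigma$ and $0<t\le1$. With $L=\log(e/t)$,*
$$\mathbb P\{|\langle\mathbf a,\mathbf u\rangle|\le t\}\ge\frac{c\,t^\gamma}{\sigma L^{2\gamma}} .$$

*Proof:* Let $C_1$ be a large constant, chosen last. If $\|\mathbf a\|_2\le C_1L^2$, the claim follows from Theorem 8. So we may assume $\sigma=\|\mathbf a\|_2\ge C_1L^2$. For an index set $W$, let $T_W=\sum_{i\in W}a_iX_i$. The Berry–Esseen theorem gives
$$\sup_s\mathbb P\{T_W\in[s,s+1]\}\le C/\|\mathbf a_W\|_2 . \tag{4}$$

*Step 1: reserving coordinates.* Put $\rho=\alpha/L$ and write $\mu_\alpha=\rho\mu_{1/2}+(1-\rho)\mu_{\alpha'}$. Then $\alpha(1-\frac1{2L})\le\alpha'\le\alpha$. Hence $\gamma'=\log_2(1/\alpha')$ is at most $\gamma+1/L$, and $t^{\gamma'}\ge t^\gamma/e$.

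Let $B$ be the random set of coordinates drawn from the component $\mu_{1/2}$. By Chebyshev's inequality, $\|\mathbf a_B\|_2^2\ge\rho\sigma^2/2$ with probability at least $1/2$. We condition on such a $B$. Write $\alpha'=2^{-j}\alpha_0$ with $\alpha_0\in(1/4,1/2]$. Then $0\le j\le\gamma$, and $\gamma_0=\gamma'-j$ lies in $[1,2)$.

*Step 2: finding almost-periods.* Let $\zeta$ be uniform on $[0,t]$ and independent of $X$. Let $h_W$ be the density of $T_W+\zeta$, and set
$$\omega_W(d)=\int|h_W(s+d)-h_W(s)|\,ds .$$
This function is even, subadditive and at most $2|d|/t$. It does not increase when $W$ grows. We claim that there is a compact $H\subset[-2\sigma,2\sigma]$ with
$$|H|\ge ct\sigma/L,\qquad\omega_B\le1/\gamma\ \text{ on }H-H. \tag{5}$$
The proof is an entropy increment argument, of the kind used for random walks by Benjamini et al. (2015).

Set $\epsilon=1/(14\gamma)$, $J=\lceil C_2L\rceil$ and $\sigma_1^2=\rho\sigma^2/(4J)$, where $C_2$ is a large constant. Then $\sigma_1\ge c\sigma/L$, and $\sigma_1\ge1$ once $C_1$ is large. Greedily choose disjoint $B_1,\dots,B_J\subset B$ with $\sigma_1^2\le\|\mathbf a_{B_i}\|_2^2\le2\sigma_1^2$. Put $Y_i=\zeta+T_{B_1}+\dots+T_{B_i}$.

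By (4), the density of $Y_1$ is at most $C/(t\sigma_1)$, so its differential entropy is at least $\log(t\sigma_1/C)$. The variance of $Y_J$ is at most $J\sigma_1^2$, so its entropy is at most $\log(C\sigma_1\sqrt J)$. For some $i\ge2$, the increase in entropy from $Y_{i-1}$ to $Y_i$ is therefore at most
$$\frac{\log(C\sqrt J/t)}{J-1}\le\epsilon^2,$$
provided $C_2$ is large. This increase is the mutual information between $T_{B_i}$ and $Y_i$.

Let $\psi(d)$ be the $L^1$ distance between the densities of $Y_{i-1}+d$ and $Y_i$. Pinsker's and Jensen's inequalities give $\mathbf E\psi(T_{B_i})\le\sqrt2\,\epsilon$. Let $H_0$ be the set of atoms $d$ of $T_{B_i}$ with $|d|\le\sigma$ and $\psi(d)\le6\epsilon$. By Markov's and Chebyshev's inequalities, $\mathbb P\{T_{B_i}\in H_0\}\ge1/2$. By (4), $H_0$ contains at least $c\sigma_1$ points at mutual distance at least one.

Take $H=H_0+[0,\epsilon t]$, so that $|H|\ge ct\sigma_1$. Any $d\in H-H$ equals $d_1-d_2+d_3$ with $d_1,d_2\in H_0$ and $|d_3|\le\epsilon t$. Thus $\omega_B(d)\le\psi(d_1)+\psi(d_2)+2\epsilon\le14\epsilon$, which proves (5).

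*Step 3: the first $j$ rounds.* Run $j$ rounds of $\mu_{1/2}$ outside $B$. By Lemma 7 and (5), with probability at least $c(t/L)^j$, every round contributes an element of $H-H$. Their total $d$ then satisfies $\omega_B(d)\le j/\gamma\le1$. We condition on such an outcome.

Let $Z$ be the set of coordinates outside $B$ that are still zero, and let $W=Z\cup B$. It remains to draw $\mathbf v=(\mathbf v_Z,\mathbf v_B)$, with entries from $\mu_{\alpha_0}$ on $Z$ and from $\mu_{1/2}$ on $B$. We need a lower bound on the probability of
$$\mathcal E=\{|d+\langle\mathbf a_W,\mathbf v\rangle|\le t\}.$$

*Step 4: the last round.* Since $\omega_W(d)\le1$, the function $\min\{h_W(s),h_W(s+d)\}$ has integral at least $1/2$. Outside $I=[-2\sigma,2\sigma]$, the density $h_W$ has mass at most $1/4$. By Cauchy–Schwarz,
$$\int_Ih_W(s)h_W(s+d)\,ds\ge\frac1{64\sigma}. \tag{6}$$

Let $f_s(X)=\mathbf 1_{[0,t]}(s-T_W)$, so that $\mathbf Ef_s=th_W(s)$. Averaging over the coordinates in $B$ only, define
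$$G_s=\mathbf A_{\mathbf v_B}[f_s(X)f_{s+d}(X')].$$
This is a function of $\mathbf v_B$, $X_Z$ and $X_Z'$. Its mean over $\mathbf v_B$ is $\mathbf E[f_s(X)\mid X_Z]\,\mathbf E[f_{s+d}(X')\mid X'_Z]$. Apply Lemma 6 on $Z$ with $1/q=2-\gamma_0$, and then Minkowski's inequality, to get
$$t^2h_W(s)h_W(s+d)\le\mathbf E\big[(\mathbf A_{\mathbf v_Z}G_s^q)^{1/q}\big]. \tag{7}$$

When $X_Z-X_Z'=\mathbf v_Z$, we have $\int G_s\,ds\le t\mathbf 1_{\mathcal E}$. Let $B_0\subset B$ be the zero set of $\mathbf v_B$. Under $\mathbf A_{\mathbf v_B}$ the vector $X_{B_0}$ is uniform, so (4) gives $G_s\le Q:=\min\{1,C/\|\mathbf a_{B_0}\|_2\}$. By Hölder's inequality,
$$\int_I(\mathbf A_{\mathbf v_Z}G_s^q)^{1/q}ds\le|I|^{1-1/q}(Q^{q-1}t)^{1/q}\mathbf 1_{\mathcal E}=(4\sigma Q)^{\gamma_0-1}t^{2-\gamma_0}\mathbf 1_{\mathcal E}.$$
Combining this with (6) and (7),
$$\mathbf E\big[(\sigma Q)^{\gamma_0-1}\mathbf 1_{\mathcal E}\big]\ge\frac{t^{\gamma_0}}{256\sigma}. \tag{8}$$

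By Hoeffding's inequality, $\|\mathbf a_{B_0}\|_2^2\ge\rho\sigma^2/8$ outside an event of probability at most $e^{-\rho\sigma^2/16}$. For large $C_1$, that event contributes at most $\sigma e^{-\alpha C_1\sigma L/16}\le t^2/(512\sigma)$ to (8). Outside it, $(\sigma Q)^{\gamma_0-1}\le C\sqrt L$. Therefore $\mathbb P(\mathcal E)\ge ct^{\gamma_0}/(\sigma\sqrt L)$.

Multiplying by the probabilities in Steps 1 and 3 gives the lower bound $ct^{\gamma'}/(\sigma L^{j+1/2})$. Since $t^{\gamma'}\ge t^\gamma/e$ and $j+\frac12\le2\gamma$, the theorem follows. ■

We can now give the sample complexity for ternary matrices.

**Theorem 10** *Let $\mu=\mu_\alpha$ with $0<\alpha\le1/2$. Let $\Delta>0$ and $R=\kappa_{\max}/\Delta$, which is the dynamic range when $k=k_0$.*

*(i) For every signal and link, $\hat{\mathbf x}$ succeeds with probability at least $1-\delta$ if*
$$n\ge\frac{C\log(2p/\delta)}{\lambda^2}\,\min\Big\{\frac1{\Delta^{2\gamma}},\ \frac{R^{2\gamma-2}\log^{4\gamma}(eR)}{\Delta^2}\Big\}.$$

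*(ii) For all integers $r\ge0$ and $M\ge1$, there is a family of signals with $k_0=r+M+1$, $R=2^{r+1}$ and $\kappa_{\min}\asymp1/(R\sqrt M)$ on which $\hat{\mathbf x}$ needs $c\kappa_{\min}^{-2}R^{2\gamma-2}\log p$ measurements, and every decoder needs $c\kappa_{\min}^{-1}R^{\gamma-1}\log p$.*

*Proof:* Theorem 8 gives (2) with $\eta=c\Delta^{\gamma-1}$. For the second bound, take a subvector $\mathbf a$ of $\mathbf x^*$ and $s\in[\Delta,1]$, and put $b=\max\{s,\kappa_{\max}\}$. Apply Theorem 9 to $\mathbf a/b$, with $\sigma=1/b$ and $t=s/b\in[1/R,1]$. This gives (2) with $\eta=cR^{1-\gamma}\log^{-2\gamma}(eR)$. Lemma 1 now yields (i).

For (ii), let $\mathbf a=(1,2,\dots,2^{r-1},2^r,\dots,2^r)$, with $M$ copies of $2^r$. If $\langle\mathbf a,\mathbf u\rangle=0$, then reducing modulo $2,4,\dots,2^r$ in turn shows that the first $r$ entries of $\mathbf u$ vanish. The remaining $M$ entries must sum to zero. Hence
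$$P_0\le C\alpha^r/\sqrt M\le C\kappa_{\min}R^{1-\gamma},$$
and Lemma 2 applies. ■

**Remark** Taking $M=1$ shows that $\kappa_{\min}^{-2\gamma}\log p$ is the exact worst-case order for $\hat{\mathbf x}$. By Proposition 5, the corresponding order for the best noiseless decoder is $\kappa_{\min}^{-\gamma}\log p$, up to logarithmic factors, at logarithmic sparsity.

For bounded dynamic range, $\kappa_{\min}^{-2}\le R^2k_0$ shows that $O(k_0\log p)$ measurements suffice for every $\alpha>0$. This fails at $\alpha=0$. Noiseless Rademacher measurements never reveal the second entry of a signal proportional to $(1,0.99,0,\dots,0)$.

## 5 Examples

Say that $\mu$ has *exponent* $\gamma$ if the worst-case sample complexity of $\hat{\mathbf x}$ has order $\kappa_{\min}^{-2\gamma}\log p$, with $\lambda$ bounded below. Our results give the following values.

| Entry law | Exponent |
|---|---|
| Ternary with $1/2\le\alpha<1$ | $1$ |
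| Centered Binomial$(2M,1/2)$ | $1$ |
| Ternary with $0<\alpha<1/2$ | $\log_2(1/\alpha)$ |
| Uniform on $\{-M,\dots,M\}$ | $\gamma_M=\log(2M+1)/\log(M+1)$ |
| Rademacher, or any law with $\mu(0)=0$ | $\infty$ |

Only the uniform law needs a further argument. We use the theorem of Gonçalves & Radchenko (2026) that
$$|A+B|\ge(|A||B|)^{\gamma_M/2}\qquad\text{for all } A,B\subset\{0,\dots,M\}^m .$$
The case $M=2$ is due to Becker et al. (2024).

Let $\|\mathbf a\|_2\le1$ and $0<s\le1$. By Chebyshev's inequality and the pigeonhole principle, there is a set $A\subset\{0,\dots,M\}^m$ of size at least $cs(M+1)^m$ on which $\langle\mathbf a,\cdot\rangle$ varies by at most $s$. Applying the theorem to $A$ and its reflection gives
$$\mathbb P\{|\langle\mathbf a,\mathbf u\rangle|\le s\}\ge\frac{|A-A|}{(2M+1)^m}\ge(cs)^{\gamma_M}.$$
Lemma 1 gives the upper bound. The lower bound is Lemma 2 with $\mathbf a=((M+1)^i)_{0\le i<r}$, for which $P_0=(2M+1)^{-r}$.

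## 6 Conclusions

For i.i.d. centered entries from a finite set of integers, the $k$-support norm estimator recovers supports at the Gaussian rate exactly when the entry law is positive definite. Three values suffice, provided the law is symmetric and gives zero probability at least one half. No two-valued law suffices, and neither does the uniform law on any range $\{-M,\dots,M\}$. Below the ternary threshold, the loss is governed by the exponent $\log_2(1/\alpha)$. We have not determined the best power of the logarithm in Theorem 9, or a formula for the exponent of a general integer law.
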